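# THE BEST RATE EXPONENT FOR MODIFICATIONS OF MAXIMUM LIKELIHOOD IN SMOOTH DENSITY MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing both the data and the model repairs the inconsistency of maximum likelihood. We ask how fast any repair of this kind can converge. By a repair we mean a rule that ranks distributions without reference to the model or, more generally, is independent of irrelevant alternatives. Consider models of densities on $[0,1]^d$ that are bounded away from zero, lie in a Hölder ball of smoothness $\beta$, and have Hellinger entropy $O(\delta^{-p})$, where $p\le q=d/\beta$. We show that the best worst-case rate of such rules over these models is $n^{-r}$, up to logarithmic factors, where
$$\frac1r=\max\Big\{p+2,\ \ 4+\frac{q(p-2)}{p},\ \ \frac{p(q+4)}{p+2},\ \ \frac{pq+3p+2}{p+2}\Big\}.$$
One estimator attains this exponent for all $p$ and $\beta$ at once, and is weakly consistent in every model. It maximizes the likelihood after doubly-smoothed likelihoods have screened out the candidates that fit too badly or too well. In particular, a rule can match the Le Cam–Birgé exponent in all these models with $p\le2$ if and only if $\beta\ge d/(1+2\sqrt2)$.

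**Key words and phrases:** Consistency, doubly-smoothed likelihood, independence of irrelevant alternatives, metric entropy, minimum contrast, rate of convergence.

## 1. Introduction

Much of the appeal of maximum likelihood is that one formula serves for every model. The formula fails in two well-known ways, even for independent and identically distributed (IID) data. It can be inconsistent (Kiefer and Wolfowitz (1956)), and it can converge more slowly than the model permits (Birgé and Massart (1993)). Seo and Lindsay (2013) removed the first defect without giving up the single formula. Their doubly-smoothed maximum likelihood estimator (DS-MLE) converges weakly to the truth in any model, under an integrability condition on the smoothed true density. This paper determines, for smooth density models, how much of the second defect can be removed.

To make the question precise, we need to say what a single formula is. Maximum likelihood and the DS-MLE give each distribution $M$ a score that depends only on $M$ and the data. The model $\mathcal M$ enters only as the set over which the score is maximized. The same is true of minimum distance and penalized likelihood estimators with a given distance or penalty. All of them are *independent of irrelevant alternatives*: deleting candidates that were not chosen does not change the choice. We call a method with this property a *rule*. If a rule returns several candidates, its error is that of the worst one.

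The benchmark is set by methods that are not rules. If $\mathcal M$ has Hellinger entropy $O(\delta^{-p})$, estimators built on a net of $\mathcal M$ converge at the rate $n^{-1/(p+2)}$, which cannot be improved in general (Le Cam (1973); Birgé (1983); Yang and Barron (1999)). Sieves fitted to the model (Birgé and Massart (1998)) and $\rho$-estimators (Baraud, Birgé, and Sart (2017)) also use the model as more than a constraint.

Maximum likelihood reaches this benchmark under the stronger assumption of bracketing entropy with $p<2$ (Birgé and Massart (1993); Wong and Shen (1995)). It is also rate optimal, up to logarithms, in some larger models with special structure (Kur, Dagan, and Rakhlin (2019); Han (2021)). The counterexamples of Birgé and Massart (1993) concern particular contrasts, and leave open what another contrast could do. Lower bounds for penalized risk minimization, such as those of Lecué (2007), concern the different problem of aggregation.

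We consider models that have entropy exponent $p$ and consist of $\beta$-smooth densities bounded away from zero. With $q=d/\beta\ge p$, we show that the best exponent a rule can guarantee over these models is the number $r$ given by
$$\frac1r=\max\Big\{p+2,\ \ 4+\frac{q(p-2)}{p},\ \ \frac{p(q+4)}{p+2},\ \ \frac{pq+3p+2}{p+2}\Big\}. \tag{1.1}$$
The upper and lower bounds agree up to powers of $\log n$. Each of the four terms is the largest on an open set of pairs $(p,q)$.

The paper is organized as follows. In Section 2, we give two examples of overfitting, one that can be detected and one that cannot. In Section 3, we describe an estimator that uses double smoothing to detect it. Section 4 shows that this estimator is universally consistent and attains (1.1) without knowledge of $p$ or $\beta$. Section 5 shows that no rule has a better exponent, even if an oracle selects it from a very long list. Section 6 identifies when rules reach the benchmark, and Section 7 contains further discussion. The longer proofs are in the Appendix.

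## 2. Examples

Throughout, $X_1,\dots,X_n$ is a random sample from $M_\tau\in\mathcal M$ on $[0,1]^d$, with empirical distribution $\hat F_n$. Densities of $M$ and $M_\tau$ are written $m$ and $m_\tau$. Our results on rates use two model assumptions.

**(M1) Smoothness:** Every $M\in\mathcal M$ has a density with $m\ge1/A$ and Hölder norm $\|m\|_{C^\beta}\le A$.

**(M2) Entropy:** For $0<\delta\le1$, $\mathcal M$ can be covered by $\exp(A\delta^{-p})$ balls of radius $\delta$ in $L_2$.

Under (M1) the $L_2$ and Hellinger distances are equivalent. Also, (M1) implies (M2) with exponent $q=d/\beta$ and a larger constant (van der Vaart and Wellner (1996, Thm. 2.7.1)). We therefore always take $0<p\le q$.

The *cubes of level $j$* are the $J_j=2^{jd}$ dyadic cubes of side $2^{-j}$ that partition $[0,1]^d$. Put $b_j=2^{-j\beta}=J_j^{-1/q}$. Fix a nonzero $C^\infty$ function $\psi$, supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1/4$. Let $\psi_B$ be $\psi$ translated and dilated to the cube $B$, with its height unchanged. Sums of bumps $a_Bb_j\psi_B$ over disjoint cubes, where $|a_B|\le1$ and $j$ is the level of $B$, are uniformly bounded in $C^\beta$.

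**Example 1 (Bumps on the data).** Let the truth be uniform. Suppose that the model contains a wrong density, together with all its perturbations by at most $n$ bumps of height $b_j$. If the cubes are small, these perturbations are close together in $L_2$ and add little entropy. One of them, however, has a bump on each observation and gains about $b_j$ in average log-likelihood. This pays for an error of order $\sqrt{b_j}$. The construction is a variant of that of Birgé and Massart (1993), and gives the following.

**Proposition 1.** *Let $q\ge p$ and $q>p/2+2/p$, and put $r_0=(p+2)/\{2p(q+2)\}$. There is a model satisfying* (M1)–(M2) *for some $A$, and a true distribution in it, such that the $L_1$ error of the MLE exceeds $c(n\log n)^{-r_0}$, for some $c>0$, with probability tending to one.*

Direct comparison with the four terms of (1.1) shows that $r_0<r$ throughout this range.

The overfitting in Example 1 can be detected. If bumps of height $b_j$ were really present, they would add only $O(b_j^2)$ to the average log-likelihood. A candidate that loses $b_j$ when its bumps are smoothed away fits the data better than it could if it were true.

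**Example 2 (Bumps on a rough background).** Now let the truth have a bump of random height, of order $b_j$, in every cube of level $j$. Let the wrong density be an independent copy of it. The posterior distribution of the true heights is close to their prior. A small adjustment of the wrong density therefore turns it into a draw from the posterior. Given the data, this draw and the truth are exchangeable, so no score can systematically prefer the truth. If the model contains all such small adjustments, it contains the draw. Section 5 makes this argument precise.

The exponent (1.1) results from removing the first kind of overfitting and paying for the second.

## 3. Description of a Screened Likelihood Method

For $j,k\ge0$, let $S_{jk}$ be the orthogonal projection of $L_2$ onto the functions that are polynomials of degree at most $k$ on each cube of level $j$. It has a bounded symmetric kernel $K_{jk}(x,t)$ of bandwidth $2^{-j}$. For $k=0$ this is the histogram kernel. Following Basu and Lindsay (1994) and Seo and Lindsay (2013), we apply the same kernel to the data and to the candidate:
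$$\hat f^*_n(t)=\int K_{jk}(x,t)\,d\hat F_n(x),\qquad m^*(t)=\int K_{jk}(x,t)\,dM(x).$$
When $\inf m^*>0$, the doubly-smoothed log-likelihood is
$$\ell^*_{jk}(M)=\int\hat f_n^*\log m^*=\frac1n\sum_{i=1}^n(S_{jk}\log m^*)(X_i). \tag{3.1}$$

Fix one finite Borel density $m$ for each absolutely continuous $M$, continuous if possible, and let $\ell(M)=n^{-1}\sum_i\log m(X_i)$. For other $M$ put $\ell(M)=-\infty$. We call $M$ *credible* if it passes two screens.

**(C1) The fit is not too bad:** For $k=0$ and every $j\le n$,
$$KL(\hat f_n^*,m^*)\le\frac{(J_j+3)\log(n+1)}{n}.$$

**(C2) The fit is not too good:** If $M$ has a density then, for all $j,k\le n$ such that $\inf m^*>0$,
$$\ell(M)-\ell^*_{jk}(M)\le\log\int m^2\exp(-S_{jk}\log m^*)+\frac{4\log(n+1)}{n}.$$

The first screen is a multiresolution constraint in the spirit of Davies and Kovac (2001), and is used only for consistency. The second produces the rates. It compares the likelihood that $M$ loses under smoothing with the loss that $M$ itself predicts.

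Give a credible $M$ the score $c_n(M)=\max[-n,\min\{\ell(M),n\}]$, and any other $M$ the score $-n-1$. A *screened MLE* is any element of the nonempty set
$$\hat{\mathcal M}_n=\Big\{M\in\mathcal M:\ c_n(M)>\sup_{\mathcal M}c_n-\frac1n\Big\}. \tag{3.2}$$
The score does not depend on the model, and there is no bandwidth to select.

## 4. Consistency and Rate of Convergence

The screens rarely exclude the truth, whatever it is.

**Lemma 1.** *Any distribution $M_\tau$ on $[0,1]^d$ is credible with probability at least $1-2(n+1)^{-2}$.*

**Proof.** In (C1), the divergence is that between the observed and true frequencies of $J_j$ cells. There are at most $(n+1)^{J_j}$ vectors of counts, and each has probability at most $\exp(-nKL)$ (Cover and Thomas (2006, Sec. 11.1)). So each of the $n+1$ inequalities fails with probability at most $(n+1)^{-3}$.

In (C2), (3.1) and independence give
$$E\exp[n\{\ell(M_\tau)-\ell_{jk}^*(M_\tau)\}]=\Big\{\int m_\tau^2\exp(-S_{jk}\log m_\tau^*)\Big\}^n.$$
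By Markov's inequality, each of the at most $(n+1)^2$ inequalities fails with probability at most $(n+1)^{-4}$. ∎

**Theorem 1.** *Let $\mathcal M$ be any set of distributions on $[0,1]^d$, and let $M_\tau\in\mathcal M$. With probability one, every sequence $\hat M_n\in\hat{\mathcal M}_n$ converges weakly to $M_\tau$.*

**Proof.** By Lemma 1 and the Borel–Cantelli lemma, $M_\tau$ is eventually credible, and then so is $\hat M_n$. For each dyadic cube $B$, (C1) and Pinsker's inequality give $\hat M_n(B)-\hat F_n(B)\to0$. Hence, almost surely, $\hat M_n(B)\to M_\tau(B)$ for all such $B$. This suffices because continuous functions are uniform limits of dyadic step functions. ∎

The theorem transfers to $\mathbb R^d$ through any fixed homeomorphism onto $(0,1)^d$.

**Theorem 2.** *Suppose that $\mathcal M$ satisfies* (M1)–(M2) *with $p\le q$, and that $M_\tau\in\mathcal M$. There is a constant $C=C(p,\beta,d,A)$ such that, for $n\ge2$, on an event of probability at least $1-Cn^{-2}$,*
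$$\sup_{M\in\hat{\mathcal M}_n}\|m-m_\tau\|_2\le Cn^{-r}(\log n)^{3/2}.$$

A proof is given in the Appendix. The idea is that (C2) limits what a candidate can gain from detail finer than any given bandwidth. The estimator can then be analyzed as though it were a DS-MLE at whichever bandwidth suits the model, so the bandwidth is chosen only in the proof.

Taking $p=q$ gives the rate $n^{-\beta/(2\beta+d)}$, up to logarithms, in every model satisfying (M1). This includes $\beta<d/2$, where Proposition 1 shows that maximum likelihood can be polynomially slower.

## 5. Optimality Among All Rules

A *rule* $T$ assigns to each sample of size $n$ and each nonempty model $\mathcal M$ a nonempty set $T(\mathcal M)\subset\mathcal M$, subject to one condition.

**(R) Independence of irrelevant alternatives:** For every sample, $T(\mathcal M)\subset\mathcal M'\subset\mathcal M$ implies $T(\mathcal M')=T(\mathcal M)$.

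Conditions of this kind go back to Nash (1950) and Chernoff (1954). Csiszár (1991) used one in an axiomatic treatment of least squares and maximum entropy.

Condition (R) holds for (3.2). For any score that depends only on the candidate and the sample, it also holds for the set of exact maximizers, taken to be $\mathcal M$ when no maximizer exists. It continues to hold if ties are broken by further scores of the same kind. The score need not be a sum over observations, and it may depend on $n$, $p$ and $\beta$.

Define the error of a rule by
$$\operatorname{err}(T)=\sup_{M\in T(\mathcal M)}\|m-m_\tau\|_1.$$
We need rules only on compact sets of continuous densities. We assume that $\operatorname{err}(T)$ is universally measurable in $(\mathcal M,m_\tau,X_1,\dots,X_n)$, with the uniform norm on densities and the associated Hausdorff metric on models.

**Theorem 3.** *Let $p\le q$ and $0<\kappa<pr$. There are constants $A$ and $C$, depending only on $(p,\beta,d)$, with the following property. For each $n$, let $\mathcal T_n$ be any collection of at most $\exp(n^\kappa)$ rules. Then there are a compact model $\mathcal M$ satisfying* (M1)–(M2) *and an $M_\tau\in\mathcal M$ such that, with probability one,*
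$$\min_{T\in\mathcal T_n}\operatorname{err}(T)\ge n^{-r}(\log n)^{-C}\quad\text{for all large }n.$$

Neither the model nor the truth changes with $n$. The minimum may be taken with knowledge of the model, the data and the truth. The theorem therefore covers a DS-MLE whose kernel and bandwidth are selected in any way from a prespecified grid of that size, cross-validation included.

The proof, in the Appendix, develops Example 2. Given one sample, we construct many pairs consisting of a model and a truth, all with the same joint law with the data. A good answer for any pair belongs to all the models, and is a bad answer for every other pair. By (R), a rule can succeed for at most one pair.

The exchangeability of the truth with posterior draws is a standard device, often called the Nishimori identity (Zdeborová and Krzakala (2016)). What is needed in addition is a coupling of posterior and prior that fits within the entropy bound. Different couplings give the different terms of (1.1).

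## 6. When Is Nothing Lost?

Theorem 2 is stated in $L_2$ and Theorem 3 in $L_1$. Both therefore hold in $L_1$, $L_2$ and Hellinger distance. Comparing the terms of (1.1) gives Table 1.

**Table 1.** The best exponent of a rule, for $p\le q$.

| Region | Range | $1/r$ |
|---|---|---|
| I | $p\le2,\ q\le p+1+2/p$ | $p+2$ |
| II | $p>2,\ q<2p$ | $4+q(p-2)/p$ |
| III | $p>2,\ q\ge2p$ | $p(q+4)/(p+2)$ |
| IV | $p\le2,\ q>p+1+2/p$ | $(pq+3p+2)/(p+2)$ |

**Corollary 1.** *Fix $p\le q$. Some sequence of rules attains the rate $n^{-1/(p+2)}$, almost surely and up to logarithmic factors, in every model satisfying* (M1)–(M2) *if and only if*
$$q=p,\qquad\text{or}\qquad p\le2\ \text{ and }\ q\le p+1+\frac2p.$$
*The screened MLE then does so. For given $\beta$, this holds for all $p\le\min(2,q)$ if and only if $\beta\ge d/(1+2\sqrt2)$.*

**Proof.** The first assertion follows from Theorems 2 and 3 and Table 1. For the last, $p+1+2/p$ has minimum value $1+2\sqrt2$, at $p=\sqrt2$. ∎

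As an illustration, take $p=1$, so that the benchmark exponent is $1/3$. For $q=4$, the screened MLE attains $1/3$, while maximum likelihood cannot guarantee more than $1/4$. For $q=10$, the screened MLE attains $1/5$, no rule can guarantee more, and maximum likelihood cannot guarantee more than $1/8$.

## 7. Discussion

Seo and Lindsay (2013) attributed the weakness of their mode of convergence to the blurring of the data. Theorem 3 shows that there is also a price for using any model-free score. For fixed $p$, however small, $r\to0$ as $\beta\to0$. Thus a rule can be consistent in every model, but a polynomial bound on Hellinger entropy alone guarantees it no polynomial rate. Such a guarantee requires using the model as more than a constraint, as nets and tournaments do.

Our results have several limits. The bounds agree only up to logarithms, and the upper bound needs densities bounded away from zero. The exponent is a worst case over a class of models, so a rule may do better in a particular one. The models in Theorem 3 are not convex, and we have not determined the best exponent over convex models alone. Finally, we have not studied the computation or the asymptotic efficiency of the screened MLE.

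## Appendix: Proofs

We write $\lesssim$ for inequality up to a constant that depends only on the fixed parameters. The sample size is taken to be large.

### A.1. Proof of Proposition 1

Let $n_j=\lfloor b_j^{-p(q+2)/(p+2)}/j\rfloor$. Then $n_j\le J_j/j$ because $p\le q$, and $n_jb_j\to\infty$ because $pq>2$. With $c_0=\|\psi\|_1^{1/2}$, let $\mathcal M_j$ consist of the densities
$$1+c_0\sqrt{b_j}\,\psi+b_j\sum_Ba_B\psi_B.$$
Here $B$ runs over the cubes of level $j$, $a_B\in\{-1,0,1\}$, and at most $n_j$ coefficients are nonzero. Let $\mathcal M=\{1\}\cup\bigcup_{j\ge j_0}\mathcal M_j$ with $j_0$ large, and let $m_\tau=1$. Then (M1) holds.

The set $\mathcal M_j$ lies in a ball of radius $\eta_j=b_j(n_j/J_j)^{1/2}$, and $\log|\mathcal M_j|\lesssim jn_j\le\eta_j^{-p}$. Its $\delta$-entropy is therefore $\lesssim\delta^{-p}$ for every $\delta$. All but $O(\log(2/\delta))$ of the sets $\mathcal M_j$ lie within $\delta$ of $1$. This gives (M2).

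Let $n_{j-1}<n\le n_j$, and take the member of $\mathcal M_j$ with $a_B=\operatorname{sign}\sum_i\psi_B(X_i)$. Since $n/J_j\to0$, the proportion of observations that share a cube tends to zero in probability. Hence $\int\sum_Ba_B\psi_B\,d\hat F_n\to\|\psi\|_1$ in probability. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $nb_j\to\infty$, this member has $\ell\ge b_j\|\psi\|_1/2$ with probability tending to one.

Every member of any $\mathcal M_h$ has $\ell\le b_h+\sqrt{b_h}\,|\int\psi\,d\hat F_n|$, and the integral is $o_P(\sqrt{b_j})$. So, with probability tending to one, the MLE exists and lies in some $\mathcal M_h$ with $b_h\gtrsim b_j$. Its $L_1$ error is then at least
$$c_0\|\psi\|_1\sqrt{b_h}-b_h\gtrsim\sqrt{b_j}\gtrsim(n\log n)^{-r_0}.\qquad∎$$

### A.2. Proof of Theorem 2

Put $\varepsilon=n^{-r}$ and $\gamma=n^{-1/(p+2)}\le\varepsilon$. Let $L$ be the least integer with $b_L\le\varepsilon$, and let $J=J_L\asymp\varepsilon^{-q}$. Then $L\lesssim\log n$. The last three terms of (1.1) give, in order,
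$$\frac{J^{1/2-1/p}}{\sqrt n}\lesssim\varepsilon^2,\qquad n^{-1/p}\sqrt{\frac Jn}\lesssim\varepsilon^2,\qquad\frac{\varepsilon^{(2-p-pq)/(p+2)}}{n}\le\varepsilon^2. \tag{A.1}$$

Fix $k=\lceil\beta\rceil$. Write $S_j=S_{jk}$, let $V_j$ be its range, and put $\nu(u)=\int u\,d(\hat F_n-M_\tau)$. Since all norms on polynomials of degree at most $k$ are equivalent, the $S_j$ are uniformly bounded in the uniform norm. For the same reason, with $u_B=\sup_B|u|$,
$$\sum_{B\text{ of level }j}u_B^2\lesssim J_j\|u\|_2^2,\qquad u\in V_j. \tag{A.2}$$
Taylor's theorem gives $\|v-S_jv\|_\infty\lesssim b_j\|v\|_{C^\beta}$. Under (M1) this applies to both $m$ and $\log m$, and in particular $S_Lm\ge1/(2A)$.

Define $g_m=S_L\log S_Lm$ and $R_m=\log m-g_m$. Let $D_0=S_0$ and $D_j=S_j-S_{j-1}$, which are orthogonal projections. The preceding facts give, for densities $m,m'$ in the model and $j\le L$,
$$\|R_m\|_\infty\lesssim\varepsilon,\qquad\|g_m-g_{m'}\|_2\lesssim\|m-m'\|_2,\qquad\|D_jg_m\|_\infty\lesssim b_j. \tag{A.3}$$
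For the last bound, write $D_jg_m=D_j\log m-D_jR_m$.

*Step 1: the basic inequality.* Suppose that $M_\tau$ is credible, and let $M\in\hat{\mathcal M}_n$. Then $M$ is credible. The truncation in $c_n$ is inactive under (M1), so $\ell(M)>\ell(M_\tau)-1/n$. It follows that
$$\frac{\|m-m_\tau\|_2^2}{4A}\le KL(m_\tau,m)\le\nu(g_m-g_{m_\tau})+\nu(R_m)-\nu(R_{m_\tau})+\frac1n.$$
By (C2) at $(L,k)$ and Hoeffding's lemma,
$$\int R_m\,d\hat F_n\le\log\int e^{R_m}dM+\frac{4\log(n+1)}n\le\int R_m\,dM+\frac{\|R_m\|_\infty^2}2+\frac{4\log(n+1)}n.$$
Therefore $\nu(R_m)\lesssim\varepsilon\|m-m_\tau\|_2+\varepsilon^2$. Hoeffding's inequality gives $|\nu(R_{m_\tau})|\lesssim\varepsilon(\log n/n)^{1/2}\lesssim\varepsilon^2$ with probability at least $1-n^{-2}$. On these events,
$$\|m-m_\tau\|_2^2\lesssim|\nu(g_m-g_{m_\tau})|+\varepsilon\|m-m_\tau\|_2+\varepsilon^2. \tag{A.4}$$

*Step 2: deviations in $V_j$.* Apply Bernstein's inequality to the rescaled monomials of degree at most $k$ on each cube of level at most $L$. There are polynomially many of these. So, on an event $E_0$ of probability at least $1-n^{-2}$,
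$$|\nu(u1_B)|\lesssim u_B\Big\{\frac1{\sqrt{nJ_j}}+\frac1n\Big\}\log n \tag{A.5}$$
for all $j\le L$, $u\in V_j$ and $B$ of level $j$. On $E_0$ we also have
$$|\nu(u)|\lesssim\|u\|_2\sqrt{J_j/n}\,\log n,\qquad u\in V_j. \tag{A.6}$$
For $J_j\le n$, this follows by summing (A.5) and using (A.2). For $J_j>n$, (A.5) gives $\hat F_n(B)\lesssim(\log n)/n$. Then $\int u^2d\hat F_n\lesssim\|u\|_2^2J_j(\log n)/n$, and (A.6) follows from the Cauchy–Schwarz inequality.

Now fix $t\ge1$ and $u\in V_j$ with $\|u\|_2\lesssim\eta$ and $\|u\|_\infty\lesssim b_j$. We claim that, for any fixed $C'$, on $E_0$ and outside an event of probability $2e^{-C't}$,
$$|\nu(u)|\lesssim\Big\{\eta\sqrt{\frac{\min(t,J_j)}n}+\frac{\min(b_jt,\ \eta\sqrt{J_jt})}n\Big\}\log n. \tag{A.7}$$
If $t\ge J_j$, this follows from (A.6). Otherwise put $h=\eta(J_j/t)^{1/2}$. If $b_j\le h$, it is Bernstein's inequality.

If $b_j>h$, write $u=u'+u''$, where $u''$ is the restriction of $u$ to the cubes with $u_B>h$. Bernstein's inequality gives $|\nu(u')|\lesssim\eta(t/n)^{1/2}+ht/n$. By (A.2), $u''$ involves $O(t)$ cubes, and the sum of $u_B$ over them is $\lesssim\eta(J_jt)^{1/2}$. Then (A.5) bounds $|\nu(u'')|$ as required. This proves (A.7).

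*Step 3: chaining.* Let $\eta_i=2^{-i}\gamma$ for $0\le i\le I$, where $I$ is the last index with $\eta_i\ge n^{-1/p}$. Put $t_i=\eta_i^{-p}$, so that $n\gamma^2\le t_i\le n$. By (M2), the model contains an $\eta_i$-net whose log cardinality is $\lesssim t_i$. Let $m_i$ be a point of this net within $\eta_i$ of $m$. Then
$$g_m-g_{m_\tau}=(g_{m_0}-g_{m_\tau})+\sum_{i=1}^I\sum_{j=0}^LD_j(g_{m_i}-g_{m_{i-1}})+(g_m-g_{m_I}).$$

Bernstein's inequality and a union bound over the first net give
$$|\nu(g_{m_0}-g_{m_\tau})|\lesssim\gamma\|m-m_\tau\|_2+\gamma^2.$$
By (A.3), (A.6) and the second bound in (A.1), the last term contributes $\lesssim\varepsilon^2\log n$.

For given $(i,j)$, the middle term ranges over $\exp\{O(t_i)\}$ functions. By (A.3), each satisfies the hypotheses of (A.7) with $\eta=\eta_i$ and $t=t_i$. Take $C'$ large. Since $t_i\ge n^{p/(p+2)}$, all the bounds in this step hold together on $E_0$, outside an event of probability $n^{-2}$.

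*Step 4: the size of the terms.* We show that the expression in braces in (A.7) is $\lesssim\varepsilon^2$ when $t=\eta^{-p}$ and $n^{-1/p}\le\eta\le\gamma$.

Suppose $p>2$. Since $\min(t,J_j)^{1/2}\le t^{1/p}J^{1/2-1/p}$, the first term is at most $J^{1/2-1/p}n^{-1/2}$. The second is at most $\eta^{1-p/2}J^{1/2}/n\le n^{-1/p}(J/n)^{1/2}$. Both are covered by (A.1).

Suppose $p\le2$. The first term is at most $\gamma^{1-p/2}n^{-1/2}=\gamma^2$. For the second, bound the minimum by the geometric mean with weights $(2-p)/(2+p)$ and $2p/(2+p)$. The powers of $\eta$ cancel, leaving
$$n^{-1}b_j^{(2-p)/(p+2)}J_j^{p/(p+2)}=n^{-1}b_j^{(2-p-pq)/(p+2)}.$$
As $\varepsilon\lesssim b_j\le1$, this is $\lesssim\varepsilon^2$, by $n^{-1}\le\varepsilon^2$ and the third bound in (A.1).

There are $O(\log^2n)$ pairs $(i,j)$. Substituting in (A.4) and using Lemma 1, we have, with probability $1-O(n^{-2})$ and for all $M\in\hat{\mathcal M}_n$,
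$$\|m-m_\tau\|_2^2\lesssim\varepsilon\|m-m_\tau\|_2+\varepsilon^2\log^3n.$$
The theorem follows. ∎

### A.3. Proof of Theorem 3

*Step 1: parameters.* In Region I, replace $\beta$ by $d/p\ge\beta$. This leaves $r$ unchanged and, up to the value of $A$, only shrinks the class of models. Three cases remain:

- (a) $p\le q<2p$ and $1/r=4+q(p-2)/p$;
- (b) Region III;
- (c) Region IV.

For a large level $j$, write $b=b_j$ and $J=J_j=b^{-q}$. Put
$$n_j=\lfloor b^{-1/r}j^{-K}\rfloor,\qquad\omega=C_1jb\big(1+\sqrt{n_j/J}\big).$$
The constant $K$ is chosen below. The constant $C_1\ge1$ comes from Step 4 and does not depend on $K$.

In case (a), $b^{-1/r}/J=b^{2q/p-4}$. Thus $n_j\ge J$ for large $j$, and $\omega\lesssim j^{1-K/2}b^{q/p-1}$. In cases (b) and (c), $1/r\le q$, so $n_j\le J$ and $\omega\lesssim jb$. In every case $b^2n_j\le J$.

Define $s$ and $a$ by the following table, and put $\eta=ab(s/J)^{1/2}$. On substituting the value of $r$, the powers of $b$ in $s\eta^p$ cancel, which gives the last column.

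| Case | $s$ | $a$ | Upper bound on the order of $s\eta^p$ |
|---|---|---|---|
| (a) | $J$ | $2\omega$ | $j^{p(1-K/2)}$ |
| (b) | $n_j$ | $2\omega$ | $j^{p-K(1+p/2)}$ |
| (c) | $\lceil2n_j\omega\rceil$ | $2$ | $j^{(1-K)(1+p/2)}$ |

Choose $K>2$ so large that, for all large $j$,
$$s\eta^p\le j^{-p-3}. \tag{A.8}$$

Let $\mathcal B_j$ be the set of cubes of level $j$ inside the slab $\{1/(j+1)\le x_1\le1/j\}$. Their number is $N=N_j\asymp J/j^2$. Let $U_j\subset\mathbb R^{\mathcal B_j}$ consist of the vectors with at most $s$ nonzero entries, each of absolute value at most $a$. In cases (a) and (b), $a\to0$. In case (c), $s/N\lesssim j^3b\to0$. Hence, for large $j$,
$$\sum_B|u_B|\le N/4\quad\text{for all }u\in U_j, \tag{A.9}$$
where $u_B$ now denotes a coordinate of $u$. Finally, put $H_j=\lfloor\exp(b^{-p}j^{-p-3})\rfloor$. We use only levels $j\ge j_0$, with $j_0\ge2$ large.

*Step 2: a random model.* For each $j\ge j_0$, let $\xi_j,\zeta_j^2,\dots,\zeta_j^{H_j}$ be uniform on $Q_j=[-1,1]^{\mathcal B_j}$, all independent. Put
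$$\Theta_j=\{\xi_j\}\cup\bigcup_{i=2}^{H_j}\big\{(\zeta_j^i+U_j)\cap Q_j\big\}.$$
Let $\mathcal M$ consist of the densities
$$1+\sum_{j\ge j_0}b_j\sum_{B\in\mathcal B_j}\theta_{jB}\psi_B,\qquad\theta_j\in\Theta_j\text{ for all }j,$$
and let $m_\tau$ be the member with $\theta_j=\xi_j$ for all $j$. The bumps have disjoint supports, so (M1) holds. The model is compact in the uniform norm, being a continuous image of $\prod_j\Theta_j$.

*Step 3: its entropy.* The levels are orthogonal in $L_2$ and $\sum_{j\ge2}j^{-2}<1$. It is therefore enough to cover level $j$ to accuracy $\delta/j$.

One ball suffices if $jb\le\delta$, and $H_j$ balls suffice if $j\eta\le\delta$. Otherwise, choosing the support of $u\in U_j$ and discretizing its entries gives a cover by $H_jJ^s(2j\eta/\delta)^s$ balls.

When $jb>\delta$, we have $\log H_j\le\delta^{-p}j^{-3}$. When $y=j\eta/\delta>1$, (A.8) gives
$$s\log(2Jy)\le\delta^{-p}j^{-3}y^{-p}\log(2Jy)\lesssim\delta^{-p}j^{-2}.$$
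Summing over $j$ proves (M2), with a constant that does not depend on the realization.

*Step 4: the posterior.* Fix $n$, and let $j$ satisfy $n_{j-1}<n\le n_j$. Let $\mathcal G$ be the $\sigma$-field generated by $X_1,\dots,X_n$ and all the variables at levels other than $j$. Given $\mathcal G$, the coordinates of $\xi_j$ are independent. Coordinate $B$ has a law $\pi_B$ on $[-1,1]$ with density proportional to $\exp\lambda_B(t)$, where
$$\lambda_B(t)=\sum_{i=1}^n\log\{1+bt\psi_B(X_i)\}.$$

Let $n_B$ be the number of observations in $B$. Then $|\lambda_B''|\le b^2n_B$. Given $m_\tau$, the score $\lambda_B'(\xi_{jB})$ is a sum of $n$ IID terms with mean $b\int\psi_B=0$, absolute value at most $b$, and variance at most $b^2/J$. Both $\log J$ and $\log n_j$ are $O(j)$, uniformly in $K$. By Bernstein's inequality, with probability at least $1-n_j^{-2}$ and for all $B\in\mathcal B_j$,
$$|\lambda_B'(\xi_{jB})|\lesssim b\big(\sqrt{jn_j/J}+j\big),\qquad n_B\lesssim n_j/J+j.$$

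The oscillation of $\lambda_B$ is at most $2|\lambda'_B(\xi_{jB})|+4b^2n_B$. Let $E_1\in\mathcal G$ be the event that all these oscillations are at most $\omega$. Since $b^2n_j\le J$, we can choose $C_1$ so that $P(E_1)\ge1-n_j^{-2}$.

On $E_1$, the density of $\pi_B$ relative to the uniform law is at least $e^{-\omega}$. The two laws are therefore within $\omega$ in total variation. They coincide when $n_B=0$.

*Step 5: the coupling.* Given $\mathcal G$, couple $\xi_B\sim\pi_B$ with a uniform variable $\zeta_B$, independently over $B$.

In cases (a) and (b), take $\zeta_B=2F_B(\xi_B)-1$, where $F_B$ is the distribution function of $\pi_B$. On $E_1$ we have $|\xi_B-\zeta_B|\le2\omega$, and the difference is zero in empty cubes. Hence $\xi-\zeta\in U_j$.

In case (c), take a maximal coupling. On $E_1$, the number of unequal coordinates is dominated by a binomial $(n_j,\omega)$ variable. So $\xi-\zeta\in U_j$, except with conditional probability at most $\exp(-n_j\omega/3)$.

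Draw $H=H_j$ conditionally independent pairs $(\xi^i,\zeta^i)$ from this coupling. For each $i$, define $\mathcal M^i$ and $m_\tau^i$ by keeping the other levels unchanged, replacing $\xi_j$ by $\xi^i$, and replacing $\Theta_j$ by
$$\Theta^i=\{\xi^i\}\cup\bigcup_{h\ne i}\big\{(\zeta^h+U_j)\cap Q_j\big\}.$$
Given $\mathcal G$, $\xi^i$ has the posterior law, while the $\zeta^h$ with $h\neq i$ are uniform and independent of it and of each other. Therefore, for every $i$,
$$(\mathcal M^i,m_\tau^i,X_1,\dots,X_n)\ \text{ has the same law as }\ (\mathcal M,m_\tau,X_1,\dots,X_n). \tag{A.10}$$

Let $E$ be the event that
$$\xi^i-\zeta^i\in U_j\ \text{ for all }i,\qquad\sum_B|\xi_B^i-\zeta_B^h|\ge N/2\ \text{ for all }i\ne h.$$
For $i\ne h$, the vectors $\xi^i$ and $\zeta^h$ are unconditionally independent and uniform, so the last sum has mean $2N/3$. By Hoeffding's inequality,
$$P(E^c)\le n_j^{-2}+H^2e^{-N/72}+He^{-n_j\omega/3},$$
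where the last term is present only in case (c). Here $N\gtrsim b^{-p}j^{-2}$ and $\log H\le b^{-p}j^{-p-3}$. In case (c), $n_j\omega\gtrsim b^{-p-1}j^{-K}$ because $1/r\ge p+2$. Thus $P(E^c)\le2n^{-2}$ for large $n$.

*Step 6: a rule succeeds at most once.* Put $\rho=b\|\psi\|_1N/(4J)$. Say that a rule $T$ *succeeds at $i$* if its error in the model $\mathcal M^i$, with truth $m_\tau^i$, is less than $\rho$.

Work on $E$. By (A.9), for $h\ne i$, every point of $\zeta^h+U_j$ is at $\ell_1$ distance at least $N/4$ from $\xi^i$. So success at $i$ forces every member of $T(\mathcal M^i)$ to have level-$j$ coefficient vector $\xi^i$. Since $\xi^i\in\zeta^i+U_j$, the vectors $\xi^i$ are distinct, and each belongs to every $\Theta^h$. The models agree at all other levels. Success at $i$ therefore implies $T(\mathcal M^i)\subset\mathcal M^i\cap\mathcal M^h$ for every $h$.

If $T$ succeeded at both $i$ and $h\ne i$, (R) would give
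$$T(\mathcal M^i)=T(\mathcal M^i\cap\mathcal M^h)=T(\mathcal M^h).$$
This is impossible, because these sets are nonempty and $\xi^i\ne\xi^h$. So, on $E$, each rule succeeds at no more than one index. Averaging over $i$ and using (A.10),
$$P\Big\{\min_{T\in\mathcal T_n}\operatorname{err}(T)<\rho\Big\}\le\frac{|\mathcal T_n|}H+P(E^c)\le3n^{-2}$$
for large $n$. The last inequality uses $j\asymp\log n$, $\log H\gtrsim n^{pr}j^{-p-3}$ and $\kappa<pr$.

Since $n_j/n_{j-1}$ is bounded, $\rho\gtrsim n^{-r}(\log n)^{-Kr-2}$. Apply the Borel–Cantelli lemma under the joint law of the model, the truth and the infinite sample. The asserted bound holds almost surely for all large $n$, with $C=Kr+3$. By Fubini's theorem, almost every realization of $(\mathcal M,M_\tau)$ has the required property. ∎
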